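\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}

\title{Treatment Effects in Short Panels\\ with More Factors than Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper studies the average treatment effect on the treated (ATT) when untreated outcomes have $R$ interactive fixed effects, the number of periods is fixed, and the errors may be serially correlated. Callaway and Karami identify the ATT using one covariate with a time invariant effect for each factor. I show that the relevant count is the number $q\le R$ of shocks that drive the factors. Given $R$, $q$, and orthogonality conditions on the errors, I derive the sharp identified set and an observable rank condition for point identification. The condition is also necessary when there is one post-treatment period. Their main theorem is the case $R=q=1$. For generic parameter values, $q$ covariates are necessary, and they are sufficient given enough periods. I find the exact number of pre-treatment periods needed to identify the ATT as soon as treatment begins. With one shock, and again generically, one covariate and $3R-1$ pre-treatment periods suffice for any $R$. So do two covariates and $R+1$ pre-treatment periods, if there are at least $3R-1$ periods in total. The identification results also hold with repeated cross sections.
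\end{abstract}

\section{Introduction}

A policy evaluation that follows a treated and an untreated group over time has to account for whatever would have moved the two groups apart without the policy. Interactive fixed effects models attribute this movement to unobserved characteristics whose effects, the factors, change over time. Callaway and Karami (2023), henceforth CK, learn about the factors in a short panel from covariates whose own effect on untreated outcomes is constant. I call such covariates \emph{stable}. The main theorem of CK identifies the ATT in a one-factor model from one relevant stable covariate and two pre-treatment periods. With $R$ factors, they need $R$ stable covariates and $R+1$ pre-treatment periods. They list a shortage of stable covariates among the main obstacles to using their method.

Such a shortage arises easily, because one aggregate series can generate many factors. Suppose that untreated earnings respond to the business cycle $f_t$, and that some workers respond later than others:
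\begin{equation}\label{eq:lags}
Y_{it}(0)=\theta_t+\xi_i+\lambda_{i0}f_t+\lambda_{i1}f_{t-1}+\dots+\lambda_{iL}f_{t-L}+U_{it}.
\end{equation}
The main theorem of CK covers $L=0$. In general there are $L+1$ factors, so their approach calls for $L+1$ stable covariates. Yet only one new number, $f_t$, enters the factors in each period.

This paper shows that stable covariates are needed only to track what is new in each period. Let $q$ be the number of shocks that drive the $R$ factors. Setting $q=R$ leaves the factors unrestricted, and (\ref{eq:lags}) has $q=1$. The shocks may be any deterministic sequence, and the way they propagate is unknown. The errors are restricted only by orthogonality conditions that follow from the assumptions of CK.

There are two main results. Theorem \ref{thm:id} gives the sharp identified set for given $R$ and $q$. It also gives a rank condition on pre-treatment data under which all effects are identified by an explicit recursion. The condition is necessary when there is one post-treatment period. Theorem 1 and Proposition 1 of CK are the cases $R=q=1$ and $R=q$.

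Theorem \ref{thm:count} counts the covariates and periods that are needed at generic parameter values. Suppose that there are $K$ stable covariates, and that $J\ge1$ moments of the treated group, such as subgroup means, are used in each period. If $K<q$, no number of periods identifies the ATT in the first treated period. If $K\ge q$, that effect is identified from the data available at that date if and only if the number of pre-treatment periods is at least
\begin{equation}\label{eq:Tstar}
T^*=R+1+(q+1)\nu,\qquad \nu=\left\lceil\frac{\max\{R-K,0\}}{K+J-q}\right\rceil .
\end{equation}
All later effects are then identified as well. When $K=q$, more post-treatment periods do not lower this threshold. When $K>q$, enough of them lower it to $R+1$, which is the number that CK need with $R$ stable covariates.

The saving in covariates thus has two costs: the researcher must bound the number of shocks, and the panel must be somewhat longer. Theorem \ref{thm:count} shows that some restriction on the factors is unavoidable when $K<R$.

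Section 2 contains the identification results. Section 3 gives the bias from ignoring delayed responses. Section 4 covers estimation. Section 5 treats an unknown number of factors, uncertainty about which covariates are stable, and repeated cross sections.

\paragraph{Related Literature}
Several papers identify treatment effects in short factor-model panels by finding other instruments. Callaway and Tsyawo (2023) use $R+1$ comparison cohorts. Fusejima and Ishihara (2025) use $R$ nonlinear transformations of the covariates. Imbens, Kallus and Mao (2021) use $R$ later outcomes whose errors are independent of earlier errors. Brown and Butts (2025) build on estimators of the factor space such as that of Ahn, Lee and Schmidt (2013), and Brown, Butts and Westerlund (2023) use averages of time varying covariates. In these approaches the number of instruments or proxies grows with $R$. Ishimaru (2026) allows nonlinear heterogeneity but restricts serial dependence in the errors. The present results cover a design with one treatment date, one binary covariate, unrestricted serial correlation, and any number of factors driven by one shock.

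The distinction between factors and shocks comes from dynamic factor analysis in long panels (Forni, Hallin, Lippi and Reichlin, 2000; Bai and Ng, 2007). Anderson and Deistler (2008) study the benefit of observing more series than there are shocks, which lies behind the difference between $K=q$ and $K>q$. Time series structure has been used for counterfactual prediction or imputation in long series by Brodersen et al.\ (2015) and Agarwal, Alomar and Shah (2020).

The tools come from linear systems theory. Describing a system by the ranks of Hankel matrices follows Willems (1986). The rank condition below is a version of the one in Markovsky and D\"orfler (2023), and the recursion is a form of data-driven simulation (Markovsky and Rapisarda, 2008). In model (\ref{eq:lags}) it is the cross relation of Xu, Liu, Tong and Kailath (1995). Heij (1993), Camlibel and Rapisarda (2024), and Camlibel, van Waarde and Rapisarda (2025) ask when a finite, fully observed record determines a system. For $K=q$, (\ref{eq:Tstar}) has the form of the sample lengths in that work. Here the shocks are unobserved, the counterfactual part of the record is missing, and the system itself need not be identified. My contribution is the reduction of the treatment effect problem to this form, its sharp identified set, and the resulting thresholds.

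\section{Identification}

\subsection{Notation and Parameters of Interest}

Periods are indexed by $t=1,\dots,T$. Individuals with $D=1$ are treated after period $T_0$, where $2\le T_0<T$, and those with $D=0$ are never treated. The observed outcome $Y_t$ equals $Y_t(1)$ if $D=1$ and $t>T_0$, and equals $Y_t(0)$ otherwise. The time invariant covariates are $Z=(X',W')'$, where $X$ includes a constant and $W$ contains the $K$ stable covariates.

Let $V$ be a vector of $J\ge1$ functions of $Z$ whose first element is 1. The parameters of interest are
\[
\tau_t=\E\big[V\,(Y_t(1)-Y_t(0))\mid D=1\big],\qquad t>T_0 .
\]
The first element of $\tau_t$ is $ATT_t$. CK use $V=1$. One can also include subgroup indicators or elements of $X$, which need not be stable. I set $\tau_t=0$ for $t\le T_0$.

\begin{assumption}[Data]\label{as:data}
The data are iid draws of $(Y_1,\dots,Y_T,Z,D)$, and $p=\mathrm P(D=1)\in(0,1)$. All variables have finite second moments. The matrices $Q=\E[ZZ'\mid D=0]$ and $\Sigma=\E[VV'\mid D=1]$ are nonsingular.
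\end{assumption}

\begin{assumption}[Untreated Outcomes]\label{as:model}
For unobserved $\xi\in\RR$ and $\lambda\in\RR^R$, and nonrandom $F_t$, $\beta_t$ and $\alpha$,
\[
Y_t(0)=\xi+\lambda'F_t+X'\beta_t+W'\alpha+U_t,\qquad
\E[ZU_t\mid D=0]=0,\qquad \E[VU_t\mid D=1]=0 .
\]
\end{assumption}

The orthogonality conditions follow from the restriction $\E[U_t\mid\xi,\lambda,Z,D]=0$ in CK. Treated outcomes, the dependence of $(\xi,\lambda)$ on $(Z,D)$, and the serial dependence of $U_t$ are unrestricted.

To count shocks, take any sequence of vectors $a=(a_2,\dots,a_T)$. For $0\le j\le T-2$, let $H_j(a)$ be the Hankel matrix whose columns are the \emph{windows}
\[
(a_{t-j}',\dots,a_t')',\qquad t=j+2,\dots,T,
\]
and let $r_j(a)=\rank H_j(a)$. Write $\Delta F_t=F_t-F_{t-1}$.

\begin{assumption}[Number of Shocks]\label{as:shocks}
For a given $q\in\{1,\dots,R\}$, $\ r_1(\Delta F)\le r_0(\Delta F)+q$.
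\end{assumption}

When $q=R$, every factor path satisfies Assumption \ref{as:shocks}. For general $q$, it holds whenever $x_t=\Delta F_t$ obeys
\begin{equation}\label{eq:ss}
x_t=Ax_{t-1}+Bv_t,\qquad t=3,\dots,T,
\end{equation}
for some matrices $A$ and $B$ and some vectors $v_t\in\RR^q$. None of these needs to be known, and no stationarity is required. The following models all have $q=1$.
\begin{enumerate}[label=(\roman*)]
\item \emph{Delayed responses.} Model (\ref{eq:lags}) has $R=L+1$.
\item \emph{Heterogeneous persistence.} The outcome contains a component $\eta_{it}=\rho_i\eta_{i,t-1}+\lambda_if_t$, where $\rho_i$ takes $M$ unknown values and $\eta_{i0}$ is arbitrary. Then one can take $R=2M$.
\item \emph{A drifting covariate effect.} There is one unrestricted factor, and the effect of $W$ is $\alpha+\alpha_1t$, or $\alpha+\alpha_1\rho^t$ with $\rho$ unknown. The drift is a second factor with loading $W'\alpha_1$, and it adds no shock.
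\end{enumerate}
The last case shows that the model also relaxes the requirement that the effect of $W$ be constant.

\subsection{Identification through Lags of the Reduced Form}

Let $\Pi_t=Q^{-1}\E[ZY_t\mid D=0]$ be the period-$t$ regression coefficient in the untreated group, and let $\pi_t\in\RR^K$ be the part that multiplies $W$. Let
\[
b_t=\E\big[V(Y_t-Z'\Pi_t)\mid D=1\big]
\]
be the regression-adjusted gaps between the two groups. Both $\pi_t$ and $b_t$ are observable. For a candidate path of effects $\tau=(\tau_t)_{t>T_0}$, define
\[
w_t(\tau)=\begin{pmatrix}\Delta\pi_t\\ \Delta b_t-\Delta\tau_t\end{pmatrix}\in\RR^{K+J},\qquad t=2,\dots,T.
\]
For $t\le T_0$, this vector does not depend on $\tau$.

Let $\tau^0$ be the true path and let $\Lambda=Q^{-1}\E[Z\lambda'\mid D=0]$. Under Assumption \ref{as:model}, $\Delta\Pi_t=\Lambda\Delta F_t+(\Delta\beta_t',0')'$. It follows that $\Delta Y_t(0)-Z'\Delta\Pi_t=(\lambda'-Z'\Lambda)\Delta F_t+\Delta U_t$. Therefore
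\begin{equation}\label{eq:rf}
w_t(\tau^0)=C\,\Delta F_t,\qquad C=\begin{pmatrix}C_\pi\\ C_b\end{pmatrix},
\end{equation}
where $C_\pi$ consists of the $W$ rows of $\Lambda$ and $C_b=\E[V(\lambda'-Z'\Lambda)\mid D=1]$.

The argument of CK requires $C_\pi$ to have rank $R$, so that $\Delta\pi_t$ alone determines $\Delta F_t$. This is impossible when $K<R$. The alternative is to add lags. Each lag of $w_t$ supplies $K+J$ more observed numbers but involves only $q$ more unknown ones. The next two lemmas make this precise.

\begin{lemma}\label{lem:concave}
For every sequence $a$, the increments $r_{j+1}(a)-r_j(a)$ are nonincreasing in $j$.
\end{lemma}

\begin{proof}
Let $a_t\in\RR^d$ and let $\mathcal K_j$ be the left null space of $H_j(a)$, so that $\dim\mathcal K_j=d(j+1)-r_j(a)$. Fix $1\le j\le T-3$. The space $\mathcal K_{j+1}$ contains two copies of $\mathcal K_j$, obtained by adding a zero block at the end or at the start. A vector in both copies has the form $(0,\eta,0)$ with $(0,\eta)\in\mathcal K_j$ and $(\eta,0)\in\mathcal K_j$. Every window of length $j$ begins or ends some window of length $j+1$, so $\eta\in\mathcal K_{j-1}$. Hence $\dim\mathcal K_{j+1}\ge2\dim\mathcal K_j-\dim\mathcal K_{j-1}$, which is the claim.
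\end{proof}

\begin{lemma}\label{lem:real}
A sequence $w$ can be written as $w_t=Cx_t$, with $x_t\in\RR^R$ and $r_1(x)\le r_0(x)+q$, if and only if
\begin{equation}\label{eq:bounds}
r_j(w)\le R+qj\qquad\text{for } j=0,\dots,T-2 .
\end{equation}
\end{lemma}

\begin{proof}
If the representation exists, Lemma \ref{lem:concave} gives $r_j(w)\le r_j(x)\le r_0(x)+qj\le R+qj$.

For the converse, I use the shift-and-cut construction of Rapisarda and Willems (1997). Suppose that a sequence $x$ satisfies (\ref{eq:bounds}) but has $r_1(x)>r_0(x)+q$. I show that one can append a coordinate that raises $r_0(x)$ by one and preserves (\ref{eq:bounds}). Starting from $x=w$, this process must stop because $r_0(x)\le R$. A basis of the final coordinates, padded with zeros, then gives the representation.

Dropping redundant coordinates changes no rank, so assume that $\mathcal K_0=\{0\}$. Write $r_j=r_j(x)$, and let $\ell$ be the smallest maximizer of $r_j-qj$. Then $\ell\ge1$ and $r_\ell\ge2$. Thus $H_\ell(x)$ has at least two columns, and $\ell+1\le T-2$. Since $r_{\ell+1}-r_\ell\le q<r_1-r_0$,
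\[
\dim\mathcal K_{\ell+1}>\dim\mathcal K_\ell+\dim\mathcal K_1 .
\]
So there is an $\eta=(\eta_0,\dots,\eta_{\ell+1})\in\mathcal K_{\ell+1}$ that is not of the form $(\kappa,0,\dots,0)+(0,\tilde\kappa)$ with $\kappa\in\mathcal K_1$ and $\tilde\kappa\in\mathcal K_\ell$. Define a scalar sequence by
\begin{equation}\label{eq:cut}
e_t=-\eta_0'x_{t-1}\quad(3\le t\le T),\qquad
e_t=\sum_{i=0}^{\ell}\eta_{i+1}'x_{t+i}\quad(2\le t\le T-\ell).
\end{equation}
The two formulas agree where both apply, because $\eta\in\mathcal K_{\ell+1}$. If $e_t=c'x_t$ for all $t$, then $(\eta_0,c)\in\mathcal K_1$ and $(\eta_1-c,\eta_2,\dots,\eta_{\ell+1})\in\mathcal K_\ell$, contrary to the choice of $\eta$. Appending $e$ therefore raises $r_0$ by one.

By the first formula in (\ref{eq:cut}), every value of $e$ in a window, other than the earliest, is a fixed linear function of the values of $x$ in that window. So each $r_j$ rises by at most one. This preserves the bound for $j<\ell$, where $r_j-qj<r_\ell-q\ell\le R$. For $j\ge\ell$, the second formula covers the earliest value too, and $r_j$ does not change.
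\end{proof}

For a lag length $0\le j\le T_0-2$, let
\[
h_t(\tau)=\big(w_{t-j}(\tau)',\dots,w_{t-1}(\tau)',\Delta\pi_t'\big)' .
\]
This is the window ending at $t$ without its last $J$ elements, and it involves only effects dated before $t$. Let $G_j$ and $L_j$ be the matrices with columns $h_t$ and $\Delta b_t$, respectively, for $t=j+2,\dots,T_0$. Both depend only on pre-treatment data.

\begin{assumption}[Relevance with Lags]\label{as:rel}
For some $j$, $\ \rank G_j=R+qj$.
\end{assumption}

The identified set consists of the paths $\tau$ that arise in some model that satisfies Assumptions \ref{as:data} to \ref{as:shocks} and generates the observed distribution.

\begin{theorem}\label{thm:id}
Suppose that Assumptions \ref{as:data} to \ref{as:shocks} hold.
\begin{enumerate}[label=(\alph*)]
\item The identified set is
\[
\mathcal I=\{\tau:\ r_j(w(\tau))\le R+qj\ \text{ for } j=0,\dots,T-2\}.
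\]
\item If Assumption \ref{as:rel} holds at lag $j$, then $\tau_t$, and hence $ATT_t$, is identified for every $t>T_0$. It is given recursively by
\begin{equation}\label{eq:rec}
\tau_t=\tau_{t-1}+\Delta b_t-L_jG_j^{+}h_t(\tau),
\end{equation}
where $G_j^+$ is the Moore--Penrose inverse.
\item If $T=T_0+1$, then $\mathcal I$ is an affine subspace of $\RR^J$, and it is a point if and only if Assumption \ref{as:rel} holds. In particular, if $J=1$ and the assumption fails, every value of $ATT_T$ is compatible with the data.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By (\ref{eq:rf}) and Lemma \ref{lem:real}, every compatible path lies in $\mathcal I$. Conversely, let $\tau\in\mathcal I$ and write $w_t(\tau)=\tilde C\tilde x_t$ as in Lemma \ref{lem:real}. Set $\tilde F_1=0$, $\Delta\tilde F_t=\tilde x_t$ and $\tilde\alpha=0$, and let $\tilde\beta_t$ be the $X$ part of $\Pi_t$. Define
\begin{gather*}
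\tilde\xi=W'\pi_1+DV'\Sigma^{-1}b_1,\qquad
\tilde\lambda'=W'\tilde C_\pi+DV'\Sigma^{-1}\tilde C_b,\\
\tilde U_t=Y_t-Z'\Pi_t-DV'\Sigma^{-1}b_t .
\end{gather*}
The definitions of $\Pi_t$ and $b_t$ give both orthogonality conditions for $\tilde U_t$. The implied untreated outcome is
\[
\tilde Y_t(0)=\tilde\xi+\tilde\lambda'\tilde F_t+X'\tilde\beta_t+\tilde U_t=Y_t-DV'\Sigma^{-1}\tau_t .
\]
It equals $Y_t$ whenever the individual is untreated. With $\tilde Y_t(1)=Y_t$, this model satisfies the assumptions, reproduces the data, and has effects $\tau$.

(b) Let $\tau\in\mathcal I$. The columns of $H_j(w(\tau))$ that end by period $T_0$ form the matrix $H_j^{\rm pre}=(G_j',L_j')'$, and
\[
R+qj=\rank G_j\le\rank H_j^{\rm pre}\le r_j(w(\tau))\le R+qj .
\]
Equality of the first two ranks gives $L_j=L_jG_j^+G_j$. Equality of the second and third shows that every column of $H_j(w(\tau))$ equals $H_j^{\rm pre}c$ for some $c$. For the column ending at $t$, this gives $\Delta b_t-\Delta\tau_t=L_jc=L_jG_j^+h_t(\tau)$. This is (\ref{eq:rec}), which has one solution starting from $\tau_{T_0}=0$.

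(c) Now $H_j(w(\tau))$ is $H_j^{\rm pre}$ with one column added, and $\tau$ enters only the last $J$ elements of that column. (For $j=T-2$, $H_j^{\rm pre}$ is empty.) Call $j$ \emph{binding} if $\rank H_j^{\rm pre}=R+qj$. A lag that is not binding places no restriction on $\tau$. A binding lag requires the added column to lie in the column space of $H_j^{\rm pre}$. Since $\tau^0$ meets this requirement, it is equivalent to
\[
\tau-\tau^0\in\mathcal N_j=\{u\in\RR^J:(0',u')'\text{ is in the column space of }H_j^{\rm pre}\}.
\]
This subspace has dimension $\rank H_j^{\rm pre}-\rank G_j$. Deleting the first block from a column of $H_{j+1}^{\rm pre}$ gives a column of $H_j^{\rm pre}$, so $\mathcal N_{j+1}\subseteq\mathcal N_j$. Hence $\mathcal I=\RR^J$ if no lag is binding, and otherwise $\mathcal I=\tau^0+\mathcal N_j$ for the largest binding $j$. If $\mathcal I$ is a point, then $\rank G_j=R+qj$ at that lag. The converse is part (b).
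\end{proof}

\begin{remark}\label{rem:ck}
Take $q=R$, $J=1$ and $j=0$. Assumption \ref{as:shocks} is then vacuous, and Assumption \ref{as:rel} says that the pre-treatment vectors $\Delta\pi_t$ have rank $R$. The relevance condition of CK says that the last $R$ of them do. So part (b) contains the identification of the ATT in their Theorem 1 and Proposition 1. With $R=K=1$, and using only the last two pre-treatment periods, (\ref{eq:rec}) sums to
\begin{equation}\label{eq:ck}
ATT_t=b_t-b_{T_0}-\frac{\Delta b_{T_0}}{\Delta\pi_{T_0}}\,(\pi_t-\pi_{T_0}),
\end{equation}
which is their estimand.
\end{remark}

\begin{remark}
Sharpness is relative to the orthogonality conditions in Assumption \ref{as:model}. If the covariates are discrete and both $Z$ and $V$ are saturated, the model built in part (a) also satisfies $\E[\tilde U_t\mid\tilde\xi,\tilde\lambda,Z,D]=0$. The set $\mathcal I$ is then sharp under the conditional mean restriction of CK as well. In other designs that restriction yields more moments. They can be used by adding functions of $Z$ to $V$ and, as in Fusejima and Ishihara (2025), to $W$.
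\end{remark}

\begin{example}\label{ex:lags}
Consider model (\ref{eq:lags}) with one binary stable covariate and $J=1$. Let $v_t=\Delta f_t$. By (\ref{eq:rf}),
\[
\Delta\pi_t=\sum_{l=0}^L\gamma_lv_{t-l},\qquad
\Delta b_t-\Delta\tau_t^0=\sum_{l=0}^L\zeta_lv_{t-l}
\]
for some coefficients $\gamma_l$ and $\zeta_l$. Suppose that $\gamma_0\gamma_L\neq0$ and that the polynomials $\gamma(z)=\sum_l\gamma_lz^l$ and $\zeta(z)=\sum_l\zeta_lz^l$ have no common root. At $j=L$, the elements of $h_t$ apply the lag polynomials $\gamma,z\gamma,\dots,z^L\gamma,z\zeta,\dots,z^L\zeta$ to $v_t$. These $2L+1$ polynomials are linearly independent. Indeed, if $a\gamma+zc\zeta=0$ with $\deg c<L$, then $\gamma$ divides $c$, so $c=a=0$.

Thus $G_L$ is a nonsingular matrix times a Hankel matrix in $v$ with $2L+1$ rows and $T_0-1-L$ columns. If $T_0\ge3L+2$, that matrix has full row rank for almost every path $f$, because some path makes its leading square block the anti-diagonal identity. The ATT is then identified from a single binary covariate, whatever the value of $L$.
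\end{example}

\subsection{The Number of Covariates and Time Periods}

To turn Theorem \ref{thm:id} into requirements on the design, let the true factors follow (\ref{eq:ss}). Collect the parameters in
\[
\vartheta=(A,B,C,x_2,v_3,\dots,v_T).
\]
The set $\mathcal I-\tau^0$ depends only on $\vartheta$. A statement holds \emph{generically} if it holds for Lebesgue almost every $\vartheta$. Only the true parameter is taken to be generic. The competing models range over everything allowed by Assumptions \ref{as:data} to \ref{as:shocks}. An effect is \emph{unrestricted} if it takes every real value on $\mathcal I$.

\begin{theorem}\label{thm:count}
Suppose that Assumptions \ref{as:data} to \ref{as:shocks} hold and that the true factors follow (\ref{eq:ss}). For $K\ge q$, let $T^*$ be as in (\ref{eq:Tstar}). The following statements hold generically.
\begin{enumerate}[label=(\alph*)]
\item If $K<q$, then $ATT_{T_0+1}$ is unrestricted, whatever the values of $T_0$ and $T$.
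\item If $K\ge q$ and $T_0\ge T^*$, then Assumption \ref{as:rel} holds at lag $\nu$, and all effects are identified.
\item If $K\ge q$ and $T_0<T^*$, and either $T=T_0+1$ or $K=q$, then $ATT_{T_0+1}$ is unrestricted.
\item Suppose that $K>q$ and
\[
T\ge R+1+(q+1)\left\lceil\frac{R-q}{K-q}\right\rceil .
\]
If $T_0\ge R+1$, all effects are identified. Otherwise $ATT_{T_0+1}$ is unrestricted.
\end{enumerate}
\end{theorem}

The proof uses one more lemma. Write $k=R-q$ and $w_t=Cx_t$. For a lag length $j$, let
\[
s_t=(x_{t-j}',v_{t-j+1}',\dots,v_t')'\in\RR^{R+qj}.
\]
The window of $w$ ending at $t$ is a linear function of $s_t$. Its coefficients are polynomials in $(A,B,C)$ and do not depend on $t$. When $K\ge q$, call the first $q$ coordinates of $\Delta\pi_t$ the \emph{inputs}.

\begin{lemma}\label{lem:generic}
Generically, the following hold for every $j\le T-2$.
\begin{enumerate}[label=(\roman*)]
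\item The first $\min\{R+qj,\,T-1-j\}$ of the vectors $s_{j+2},\dots,s_T$ are linearly independent.
\item Let $K\ge q$. Fix a nonempty set of coordinates of $w$ that are not inputs, and list their values in a window date by date. Any $k$ consecutive entries of this list, together with the $q(j+1)$ inputs in the window, form an invertible linear function of $s_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each of these finitely many claims says that some minor, which is a polynomial in $\vartheta$, is nonzero. It is enough to find one value of $\vartheta$ for each claim.

(i) The argument is that of Hautus (1977). Choose $A$ and $B$ so that the columns of $B,AB,A^2B,\dots$ span $\RR^R$. A shift matrix $A$, with the first unit vector as a column of $B$, will do. Write $s_{t+1}=\mathcal As_t+\mathcal Bv_{t+1}$. An $\mathcal A$-invariant subspace that contains the range of $\mathcal B$ contains each of the $j$ shock blocks in turn. It then contains the ranges of $B,AB,\dots$ in the first block, so it is the whole space.

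Start from any $s_{j+2}\neq0$. Suppose that $s_{j+2},\dots,s_t$ are independent and span a proper subspace $\mathcal S$. If $\mathcal As_t+\mathcal Bv\in\mathcal S$ for every $v$, then $\mathcal S$ contains $\mathcal As_t$ and the range of $\mathcal B$. It also contains $\mathcal As_u=s_{u+1}-\mathcal Bv_{u+1}$ for $u<t$. So $\mathcal S$ is invariant, which is a contradiction. Hence some $v_{t+1}$ puts $s_{t+1}$ outside $\mathcal S$, and the claim follows by induction.

(ii) Let the set have $P$ coordinates. Split $x_t=(u_t',z_t')'$ with $u_t\in\RR^q$ and $z_t\in\RR^k$. Take distinct $a_1,\dots,a_k>0$, and choose $A$ and $B$ so that $u_t=v_t$ and $z_{l,t}=a_l^Pz_{l,t-1}$. Let the inputs equal $u_t$, and let the $i$th coordinate in the set equal $\sum_la_l^{i-1}z_{l,t}$. The inputs then reveal all of $s_t$ except $z_{t-j}$. Entry $m$ of the list is $\sum_la_l^{m-1}z_{l,t-j}$. Any $k$ consecutive entries determine $z_{t-j}$ through a nonsingular Vandermonde system.
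\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Let $c'$ be the first row of $C_b$. Note that any sequence that satisfies (\ref{eq:bounds}), equals $w$ through period $T_0$, and has the same $\Delta\pi_t$ in every period is $w(\tau)$ for some $\tau\in\mathcal I$.

(a) Since $K+1\le q$, the matrix that stacks $C_\pi B$ and $c'B$ generically has full row rank. Choose $d$ such that $C_\pi Bd=0$ and $c'Bd$ has any desired value. Set $\delta_t=0$ for $t\le T_0$ and $\delta_{T_0+1}=Bd$. In later periods set $\delta_t=A\delta_{t-1}+Bd_t$, with $d_t$ chosen so that $C_\pi\delta_t=0$. The path $x+\delta$ has the form (\ref{eq:ss}). So $C(x+\delta)$ gives an element of $\mathcal I$, in which $ATT_{T_0+1}$ is shifted by $-c'Bd$.

(b) Take $j=\nu$, and apply Lemma \ref{lem:generic}(ii) to all $K+J-q$ coordinates that are not inputs. The vector $h_t$ contains every input in its window and the first $(K+J-q)\nu+K-q\ge k$ entries of the list. It is therefore an injective linear function of $s_t$. The matrix $G_\nu$ has $T_0-1-\nu\ge R+q\nu$ columns, so Lemma \ref{lem:generic}(i) gives $\rank G_\nu=R+q\nu$.

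(c) \emph{The case $T=T_0+1$.} For $j<\nu$, $G_j$ has $(K+J)j+K<R+qj$ rows. For $j\ge\nu$, it has fewer than $R+qj$ columns. By Theorem \ref{thm:id}(c), $\mathcal N(\vartheta)=\mathcal I-\tau^0$ is a nonzero subspace for every $\vartheta$. It remains to show that the set $\mathcal E$ of parameters at which the first coordinate vanishes on $\mathcal N(\vartheta)$ is null. This set is semialgebraic, hence measurable.

For a nonsingular $J\times J$ matrix $M$, let $\vartheta^M$ be $\vartheta$ with $C_b$ replaced by $MC_b$. Then $\mathcal N(\vartheta^M)=M\mathcal N(\vartheta)$. For fixed $\vartheta$, $\vartheta^M\in\mathcal E$ requires the first row of $M$ to be orthogonal to $\mathcal N(\vartheta)$, which holds on a null set of $M$. By Fubini's theorem, $\{\vartheta:\vartheta^M\in\mathcal E\}$ is null for some $M$. Since $\vartheta\mapsto\vartheta^M$ is a linear bijection, $\mathcal E$ is null.

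\emph{The case $K=q$.} Here the inputs are all of $\Delta\pi_t$, and $\nu=\lceil k/J\rceil$. List the elements of $C_bx_2,C_bx_3,\dots$ as $e_1,e_2,\dots$. By Lemma \ref{lem:generic}(ii), each $e_i$ with $i>k$ is a linear function of $e_{i-k},\dots,e_{i-1}$ and of the inputs from the date of $e_{i-k}$ to the date of $e_i$. The coefficients depend only on the position of $e_i$ within its date, so there are $J$ equations.

Now keep the inputs fixed, and run $J$ equations of this form with any coefficients and any initial values $e_1,\dots,e_k$. Each window of the resulting sequence is a fixed linear function of its $q(j+1)$ inputs and of at most $k$ initial entries of its list. The sequence therefore satisfies (\ref{eq:bounds}).

If $T_0\le\nu$, the first entry at date $T_0+1$ is one of the initial values and can be chosen freely. Otherwise, consider the equation for the first entry of each date. Its regressors at date $t$ are an invertible function of $s_t$ with $j=\nu$. There are $T_0-\nu\le R+q\nu$ dates $t=\nu+2,\dots,T_0+1$, so the regressors at these dates are linearly independent by Lemma \ref{lem:generic}(i). The coefficients can thus be changed so that the fitted values through $T_0$ stay the same and the value at $T_0+1$ is arbitrary. In both cases the new sequence equals $w$ through $T_0$, so $ATT_{T_0+1}$ is unrestricted.

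(d) If $T_0\le R$, then $x_2,\dots,x_{T_0+1}$ are independent by Lemma \ref{lem:generic}(i). Add to $c$ a multiple of a vector that is orthogonal to $x_2,\dots,x_{T_0}$ but not to $x_{T_0+1}$. This shifts $ATT_{T_0+1}$ by any amount within $\mathcal I$.

Now let $T_0\ge R+1$. If $k=0$, part (b) applies. Otherwise let $\ell=\lceil k/(K-q)\rceil\ge1$, and apply Lemma \ref{lem:generic} to the last $K-q$ coordinates of $\Delta\pi$. For $j\in\{\ell-1,\ell\}$, the list has at least $k$ entries and there are at least $R+qj$ windows. Hence
\begin{equation}\label{eq:full}
r_j(\Delta\pi)=R+qj,\qquad j\in\{\ell-1,\ell\}.
\end{equation}
Let $\mathcal G$ be the linear space of scalar sequences $e$ such that, for both values of $j$, the rows of $H_j(e)$ lie in the row space of $H_j(\Delta\pi)$. Stack a basis of $\mathcal G$ into a sequence $a$. Since $\mathcal G$ contains the coordinates of $\Delta\pi$, the sequence $a$ has the two ranks in (\ref{eq:full}). They differ by $q$, so by Lemma \ref{lem:concave} all earlier increments are at least $q$. Thus $\dim\mathcal G=r_0(a)\le R$.

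Because $\Delta\pi_t=C_\pi x_t$ and $r_j(x)\le R+qj$, (\ref{eq:full}) puts the $R$ coordinates of $x$ in $\mathcal G$. They are independent, so they span $\mathcal G$. For any $\tau\in\mathcal I$, (\ref{eq:full}) also puts the coordinates of $w(\tau)$ in $\mathcal G$. Hence $w_t(\tau)=\tilde Cx_t$ for some $\tilde C$. Now $\tilde Cx_t=Cx_t$ for $t\le T_0$, and $x_2,\dots,x_{T_0}$ span $\RR^R$. So $\tilde C=C$ and $\tau=\tau^0$.
\end{proof}

\begin{remark}
Let $q=1$ and $R\ge2$. With one stable covariate and $J=1$, the threshold is $3R-1$ pre-treatment periods. It falls to $R+3$ when $J\ge R-1$. The extra moments help because differences between the two groups' loadings generically vary with the covariates in $V$. With two stable covariates, $R+1$ pre-treatment periods suffice if $T\ge3R-1$. In that case the untreated group reveals the whole factor space, partly through periods after treatment has begun.
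\end{remark}

\begin{remark}
Theorem \ref{thm:count} does not classify one intermediate range of designs. This is the range in which $K>q$, $R+1\le T_0<T^*$, and $T$ exceeds $T_0+1$ but falls short of the bound in part (d). Theorem \ref{thm:id}(a) still gives the identified set there, but I do not have a closed form threshold.
\end{remark}

\section{Consequences of Ignoring Delayed Responses}

Suppose that a researcher with one stable covariate uses the one-factor formula (\ref{eq:ck}), but the data come from Example \ref{ex:lags} with $L=1$. Call the resulting estimand $ATT^{CK}$. In the first treated period,
\[
ATT^{CK}_{T_0+1}-ATT_{T_0+1}
=\frac{\det\big(w_{T_0}(\tau^0),\,w_{T_0+1}(\tau^0)\big)}{\Delta\pi_{T_0}}
=\frac{(\gamma_0\zeta_1-\gamma_1\zeta_0)\,(v_{T_0}^2-v_{T_0-1}v_{T_0+1})}{\gamma_0v_{T_0}+\gamma_1v_{T_0-1}},
\]
where the second equality uses (\ref{eq:rf}) and the product rule for determinants.

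The bias vanishes in only two cases. One is that the lag profile associated with treatment is proportional to the lag profile associated with $W$. The other is that $v_{T_0}^2=v_{T_0-1}v_{T_0+1}$, as happens when $f_t$ is a linear or exponential trend. Otherwise the bias can be arbitrarily large, even though $W$ is stable and its first stage is strong. Under the conditions of Example \ref{ex:lags}, the recursion (\ref{eq:rec}) with $j=1$ removes the bias using the same covariate and five pre-treatment periods.

\section{Estimation and Inference}

Suppose that Assumption \ref{as:rel} holds at a known lag $j$, and let $r=R+qj$. The estimator has two steps. First, estimate $m=(\pi_t,b_t)_{t\le T}$ by least squares in the untreated group and by sample means in the treated group. Second, run the recursion (\ref{eq:rec}) on these estimates, replacing $G_j^+$ by the Moore--Penrose inverse of the best rank-$r$ approximation to $\hat G_j$. Write the result as $\hat\tau=\Psi(\hat m)$.

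Let $\varepsilon_t=Y_t-Z'\Pi_t$, and define
\[
\varphi_t^\Pi=\frac{1-D}{1-p}\,Q^{-1}Z\varepsilon_t,\qquad
\varphi_t^b=\frac Dp\,(V\varepsilon_t-b_t)-\E[VZ'\mid D=1]\,\varphi_t^\Pi .
\]
Let $\varphi$ stack the $W$ part of $\varphi_t^\Pi$ and $\varphi_t^b$ over all periods.

\begin{theorem}\label{thm:clt}
Suppose that Assumptions \ref{as:data} to \ref{as:rel} hold, and that $Y_t$, $Z$ and $V$ have finite fourth moments. Then $\Psi$ is continuously differentiable near $m$. Let $\dot\Psi$ be its Jacobian at $m$. As the sample size $n$ grows with $T$ fixed,
\[
\sqrt n(\hat\tau-\tau^0)=\frac1{\sqrt n}\sum_{i=1}^n\dot\Psi\varphi_i+o_p(1)
\ \xrightarrow{d}\ N\big(0,\dot\Psi\,\E[\varphi\varphi']\,\dot\Psi'\big).
\]
\end{theorem}

\begin{proof}
The usual expansions for least squares and for sample means give $\sqrt n(\hat m-m)=n^{-1/2}\sum_i\varphi_i+o_p(1)$, where $\varphi$ has mean zero and finite variance.

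The matrix $G_j'G_j$ has exactly $r$ positive eigenvalues. Let $\phi(z)=1/z$ near these eigenvalues and $\phi(z)=0$ near zero. For $G$ close to $G_j$, the truncated inverse equals $\phi(G'G)G'$. This is smooth in $G$ because $\phi$ is analytic near the spectrum. The recursion consists of finitely many sums and products, so $\Psi$ is smooth near $m$. Theorem \ref{thm:id}(b) gives $\Psi(m)=\tau^0$, and the delta method completes the proof.
\end{proof}

Standard errors follow from the sample analogues of $\varphi_i$ and $\dot\Psi$. Theorem \ref{thm:clt} is a pointwise result. The approximation may be poor when the $r$th singular value of $G_j$ is small, which is the analogue of a weak first stage. The recursion can also amplify sampling error at long horizons.

\section{Extensions}

\subsection{An Upper Bound on the Number of Factors}

A researcher may know the number of shocks but have only an upper bound on the number of factors. Overstating that number by $d$ has a limited cost.

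\begin{proposition}\label{prop:bound}
Suppose that Assumptions \ref{as:data} to \ref{as:shocks} hold with $(R,q)$, but that the researcher maintains them only with $(R+d,q)$. If $\rank G_j=R+qj$ and $\rank G_{j+d}=R+q(j+d)$ for some $j$, then $\tau_t$ is identified for $T_0<t\le T-d$. These conditions hold generically if $K\ge q$ and $T_0\ge T^*+(q+1)d$, where $T^*$ is computed from the true $R$.
\end{proposition}

\begin{proof}
Let $\tau$ lie in the identified set for $(R+d,q)$. Suppose that it first differs from $\tau^0$ in period $t_1\le T-d$. Using lag $j$, define the residuals
\[
u_t=\Delta b_t-\Delta\tau_t-L_jG_j^+h_t(\tau),\qquad t\ge j+2 .
\]
The proof of Theorem \ref{thm:id}(b) shows that they vanish at $\tau^0$. Hence $u_t=0$ for $t<t_1$, and $u_{t_1}\ne0$.

A fixed linear map sends the column of $H_{j+d}(w(\tau))$ that ends at $t$ to $(u_{t-d},\dots,u_t)$. It sends the pre-treatment columns, which have rank at least $R+q(j+d)$, to zero. It sends the columns ending at $t_1,\dots,t_1+d$ to independent vectors, because their first nonzero blocks are in different positions. Therefore $r_{j+d}(w(\tau))\ge R+q(j+d)+d+1$, which contradicts Theorem \ref{thm:id}(a) for $(R+d,q)$.

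The last claim follows from the proof of Theorem \ref{thm:count}(b), applied at lags $\nu$ and $\nu+d$.
\end{proof}

\subsection{Uncertainty about Which Covariates Are Stable}

Suppose that up to $d$ elements of $W$ have unrestricted time varying effects, and that the researcher does not know which ones. Each such effect is an additional factor, with the covariate as its loading. Appending a coordinate to $\Delta F$ either changes no rank, or raises $r_0$ by one and $r_1$ by at most two. So Assumptions \ref{as:model} and \ref{as:shocks} hold with $(R+d,q+d)$. If Assumption \ref{as:rel} holds for these values, (\ref{eq:rec}) identifies the effects without any classification of the covariates.

\subsection{Repeated Cross Sections}

Suppose that a new sample of $(Y_t,Z,D)$ is drawn from the same population in each period. The vectors $\pi_t$ and $b_t$ depend only on the distribution in period $t$, so they remain identified. The model built in the proof of Theorem \ref{thm:id}(a) reproduces every cross section. Theorems \ref{thm:id} and \ref{thm:count} and Proposition \ref{prop:bound} therefore hold without change. In particular, heterogeneous delays can be accommodated even if no individual is observed twice.

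\section{Conclusion}

This paper has shown that, generically, the number of stable covariates needed to identify the ATT is the number of shocks behind the interactive fixed effects. Additional factors that come from delays, persistence or trends can be handled with a finite number of additional periods. The identified set is described by ranks of matrices of regression coefficients. Under a condition that involves only pre-treatment data, the effects follow from a linear recursion and can be estimated at the usual rate. Two questions remain open: the exact threshold in designs with an intermediate number of post-treatment periods, and inference that stays reliable when the rank condition nearly fails.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Agarwal, A., A. Alomar and D. Shah (2020). On multivariate singular spectrum analysis and its variants. arXiv preprint.
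\item Ahn, S. C., Y. H. Lee and P. Schmidt (2013). Panel data models with multiple time-varying individual effects. \emph{Journal of Econometrics} 174.
\item Anderson, B. D. O. and M. Deistler (2008). Properties of zero-free transfer function matrices. \emph{SICE Journal of Control, Measurement, and System Integration} 1.
\item Bai, J. and S. Ng (2007). Determining the number of primitive shocks in factor models. \emph{Journal of Business and Economic Statistics} 25.
\item Brodersen, K., F. Gallusser, J. Koehler, N. Remy and S. Scott (2015). Inferring causal impact using Bayesian structural time-series models. \emph{Annals of Applied Statistics} 9.
\item Brown, N. and K. Butts (2025). Dynamic treatment effect estimation with interactive fixed effects and short panels. \emph{Journal of Econometrics}.
\item Brown, N., K. Butts and J. Westerlund (2023). Simple difference-in-differences estimation in fixed-$T$ panels. arXiv:2301.11358.
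\item Callaway, B. and S. Karami (2023). Treatment effects in interactive fixed effects models with a small number of time periods. \emph{Journal of Econometrics} 233. arXiv:2006.15780.
\item Callaway, B. and E. S. Tsyawo (2023). Treatment effects in staggered adoption designs with non-parallel trends. arXiv:2308.02899.
\item Camlibel, M. K. and P. Rapisarda (2024). Beyond the fundamental lemma: from finite time series to linear system. arXiv preprint.
\item Camlibel, M. K., H. J. van Waarde and P. Rapisarda (2025). The shortest experiment for linear system identification. \emph{Systems and Control Letters}.
\item Forni, M., M. Hallin, M. Lippi and L. Reichlin (2000). The generalized dynamic-factor model: identification and estimation. \emph{Review of Economics and Statistics} 82.
\item Fusejima, K. and T. Ishihara (2025). Identification and estimation of treatment effects in a linear factor model with fixed number of time periods. arXiv:2503.21763.
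\item Hautus, M. L. J. (1977). A simple proof of Heymann's lemma. \emph{IEEE Transactions on Automatic Control} 22.
\item Heij, C. (1993). System identifiability from finite time series. \emph{Automatica} 29.
\item Imbens, G., N. Kallus and X. Mao (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions: from two-way fixed effects to factor models. arXiv:2108.03849.
\item Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.
\item Markovsky, I. and F. D\"orfler (2023). Identifiability in the behavioral setting. \emph{IEEE Transactions on Automatic Control} 68.
\item Markovsky, I. and P. Rapisarda (2008). Data-driven simulation and control. \emph{International Journal of Control} 81.
\item Rapisarda, P. and J. C. Willems (1997). State maps for linear systems. \emph{SIAM Journal on Control and Optimization} 35.
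\item Willems, J. C. (1986). From time series to linear system, Parts I and II. \emph{Automatica} 22.
\item Xu, G., H. Liu, L. Tong and T. Kailath (1995). A least-squares approach to blind channel identification. \emph{IEEE Transactions on Signal Processing} 43.
\end{list}}

\end{document}
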